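# A short convergence proof for the hybrid inexact Logarithmic–Quadratic Proximal method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu, He and Yuan [J. Math. Anal. Appl. 322 (2006) 276–287] showed that their hybrid inexact Logarithmic–Quadratic Proximal method converges to a solution of the nonlinear complementarity problem, provided that the mapping is continuous and monotone, a solution exists, and the proximal parameters are bounded away from zero. We give a shorter, self-contained proof. The prediction equation is read as a perturbed form of the complementarity conditions. Two componentwise bounds on the positive part of a vector then give Fejér monotonicity, and the same perturbed conditions identify the limit. Under the same assumptions, the proof allows any fixed relative error below one and any positive weight on the logarithmic term.

*Keywords:* Logarithmic–Quadratic Proximal method; Nonlinear complementarity problem; Fejér monotonicity

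## 1. Introduction

Given $F:R^n\to R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\geqslant 0,\qquad F(x)\geqslant 0,\qquad x^\top F(x)=0. \tag{1}$$

Our standing assumptions are that $F$ is continuous, that $F$ is monotone, i.e., $(x-y)^\top(F(x)-F(y))\geqslant0$ for all $x,y\geqslant 0$, and that the set $\Omega^*$ of solutions is not empty.

The proximal point algorithm [9] reduces (1) to a sequence of regularized complementarity problems. In the Logarithmic–Quadratic Proximal (LQP) method of Auslender, Teboulle and Ben-Tiba [2], the subproblems become systems of equations, which may be solved with summable errors. Relative error criteria were developed by Solodov and Svaiter [10] for the proximal point algorithm, and by Burachik and Svaiter [4] for methods of LQP type. Related inexact LQP schemes appear in [3,8].

Xu, He and Yuan [12] combined an inexact LQP predictor with the improved extragradient corrector of He and Liao [7], whose step length comes from the projection and contraction methods [6,11]. Their main result [12, Theorem 4.1] is the global convergence of this method. Its proof starts from a three-point inequality modelled on [2, Lemma 2]. That inequality is evaluated at the corrector and combined with a three-point identity and the projection inequality

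$$\|P(u)-z\|^2\leqslant\|u-z\|^2-\|u-P(u)\|^2,\qquad z\geqslant 0,$$

where $P$ is the projection onto $R^n_+$. The corrector is then eliminated by completing a square. Finally, a second form of the three-point inequality shows that cluster points solve a variational inequality equivalent to (1). The projection inequality and the completion of a square are also used when the predictor is an ordinary projection; see, e.g., [5, Lemma 3.3].

We show that these steps can be dropped. One scalar identity turns the prediction equation into a perturbed form of (1). We then expand the squared distance from the projected point $p$ to a solution $x^*$, and bound $\|p\|^2$ and $p^\top x^*$ separately by comparing components. The point $p$ disappears at the first inequality, so nothing remains to be eliminated. The limit is taken directly in the perturbed form of (1). The proof uses no result from the literature.

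Section 2 states the method. Section 3 derives the perturbed complementarity conditions, and Section 4 proves convergence. Section 5 treats the variant in [12] whose iterates may reach the boundary, and Section 6 concludes.

The norm is Euclidean. Inequalities between vectors, the absolute value $|u|$ and the positive part $u_+=\max\{u,0\}=P(u)$ are understood componentwise.

## 2. Algorithm and remarks

**Algorithm: The hybrid inexact LQP method**

Fix $\mu>0$, $\theta\in[0,1)$, $\sigma\in(0,1)$, $\gamma\in(0,2)$ and $x^0>0$.

**Step 1. Prediction part.** Choose $\beta_k>0$, $\tilde x^k>0$ and $\xi^k\in R^n$ satisfying

$$\beta_kF_j(\tilde x^k)+\tilde x^k_j-(1-\mu)x^k_j-\mu\frac{(x^k_j)^2}{\tilde x^k_j}=\xi^k_j,\qquad j=1,\dots,n, \tag{2}$$

$$\|\xi^k\|\leqslant\theta\|e^k\|,\qquad\text{where } e^k:=x^k-\tilde x^k. \tag{3}$$

**Step 2. Correction part.** With

$$g^k:=\frac{\beta_kF(\tilde x^k)}{1+\mu},\qquad d^k:=e^k+\frac{\xi^k}{1+\mu},\qquad \varphi_k:=\frac{(e^k)^\top(e^k+\xi^k)}{1+\mu}, \tag{4}$$

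set

$$x^{k+1}=(1-\sigma)x^k+\sigma\,(x^k-\alpha_kg^k)_+,\qquad \alpha_k:=\frac{\gamma\varphi_k}{\|d^k\|^2}. \tag{5}$$

If $e^k=0$, take $\alpha_k:=0$.

**Remark 2.1.** The method of [12], given there by (11), (12) and (35), is the case $\mu\in(0,1)$, $\gamma\in[1,2)$ and $\theta=\eta\sqrt{1-\mu^2}$ with $\eta\in(0,1)$. Our results hold for every sequence satisfying (2)–(5), however the predictors are found. The value $\sigma=1$, also considered in [12], is covered in Section 5.

We record two immediate facts. First, (3) and the Cauchy–Schwarz and triangle inequalities give

$$(1-\theta)\|e^k\|^2\leqslant(1+\mu)\varphi_k\leqslant2\|e^k\|^2,\qquad \mu\|e^k\|\leqslant(1+\mu)\|d^k\|\leqslant(2+\mu)\|e^k\|. \tag{6}$$

In particular, $\alpha_k$ is well defined and nonnegative. Second, for $x^*\in\Omega^*$, monotonicity and (1) give

$$(\tilde x^k-x^*)^\top F(\tilde x^k)\geqslant(\tilde x^k-x^*)^\top F(x^*)=(\tilde x^k)^\top F(x^*)\geqslant0,$$

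and hence

$$(x^*)^\top g^k\leqslant(\tilde x^k)^\top g^k. \tag{7}$$

## 3. A lemma

Since $g^k$ is a positive multiple of $F(\tilde x^k)$, the predictor solves (1) exactly when $g^k\geqslant0$ and $(\tilde x^k)^\top g^k=0$. The lemma expresses the perturbation of these conditions through $d^k$ and $\varphi_k$.

**Lemma 3.1.** *For every $k$,*

$$g^k\geqslant d^k\qquad\text{and}\qquad(\tilde x^k)^\top g^k=(x^k)^\top d^k-\varphi_k. \tag{8}$$

**Proof.** We omit the index $k$. By (4) and (2),

$$(1+\mu)(g_j-d_j)=\beta F_j(\tilde x)-\xi_j-(1+\mu)e_j=\mu\Big(\tilde x_j-2x_j+\frac{x_j^2}{\tilde x_j}\Big)=\frac{\mu e_j^2}{\tilde x_j}\geqslant0 .$$

Multiplying by $\tilde x_j/(1+\mu)$ and summing over $j$, we get

$$\tilde x^\top(g-d)=\frac{\mu}{1+\mu}\|e\|^2\overset{(4)}{=}e^\top d-\varphi .$$

Now add $\tilde x^\top d$ to both sides. □

## 4. Main results

**Lemma 4.1.** *Let $c:=\sigma\gamma(2-\gamma)\big(\frac{1-\theta}{2+\mu}\big)^2>0$. For every $x^*\in\Omega^*$ and every $k$,*

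$$\|x^{k+1}-x^*\|^2\leqslant\|x^k-x^*\|^2-c\|e^k\|^2. \tag{9}$$

**Proof.** Again we omit the index $k$. Let $\alpha\geqslant0$ and $p:=(x-\alpha g)_+$. From $g\geqslant d$ and the definition of the positive part,

$$0\leqslant p\leqslant|x-\alpha d|\qquad\text{and}\qquad p\geqslant x-\alpha g .$$

Use the first bound in $\|p\|^2$ and the second, together with $x^*\geqslant0$, in $p^\top x^*$:

$$\begin{aligned}
\|p-x^*\|^2&\leqslant\|x-\alpha d\|^2-2(x-\alpha g)^\top x^*+\|x^*\|^2\\
&=\|x-x^*\|^2-2\alpha\big(x^\top d-(x^*)^\top g\big)+\alpha^2\|d\|^2\\
&\leqslant\|x-x^*\|^2-\big(2\alpha\varphi-\alpha^2\|d\|^2\big).
\end{aligned} \tag{10}$$

The last step follows from (7) and (8). Take $\alpha=\alpha_k$. The final bracket is zero if $e=0$, and equals $\gamma(2-\gamma)\varphi^2/\|d\|^2$ otherwise. By (6), it is at least $(c/\sigma)\|e\|^2$. Since $x^{k+1}=(1-\sigma)x+\sigma p$, convexity of $\|\cdot-x^*\|^2$ gives (9). □

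**Theorem 4.1.** *Let $F$ be continuous and monotone, and let $\Omega^*\neq\emptyset$. If $\inf_k\beta_k>0$, then every sequence $\{x^k\}$ generated by the algorithm of Section 2 converges to a point of $\Omega^*$.*

**Proof.** By (9), $\{x^k\}$ is bounded and $e^k\to0$. By (6), $d^k\to0$ and $\varphi_k\to0$. Written in terms of $F$, (8) reads

$$F(\tilde x^k)\geqslant\frac{1+\mu}{\beta_k}\,d^k,\qquad(\tilde x^k)^\top F(\tilde x^k)=\frac{1+\mu}{\beta_k}\big((x^k)^\top d^k-\varphi_k\big),$$

and both right-hand sides tend to zero. Let a subsequence of $\{x^k\}$ converge to $x^\infty$. Along it, $\tilde x^k\to x^\infty$ as well. Hence $x^\infty\geqslant0$, and continuity gives $F(x^\infty)\geqslant0$ and $(x^\infty)^\top F(x^\infty)=0$.

Thus $x^\infty\in\Omega^*$, and (9) shows that $\|x^k-x^\infty\|$ is nonincreasing. It tends to zero along a subsequence, so $x^k\to x^\infty$. □

This completes the proof of [12, Theorem 4.1]. The following remarks relate it to earlier work.

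**Remark 4.1.** The quantitative estimates of [12] are retained. Inequality (10) holds for all $\alpha\geqslant0$, so convexity gives [12, Lemma 4.1]. For the parameters in Remark 2.1,

$$2\varphi_k-\|d^k\|^2=\frac{(1-\mu^2)\|e^k\|^2-\|\xi^k\|^2}{(1+\mu)^2}\geqslant0 .$$

Hence $\varphi_k^2/\|d^k\|^2\geqslant\varphi_k/2$ when $e^k\neq0$. By (6), inequality (9) then also holds with $c=\sigma\gamma(2-\gamma)\frac{1-\theta}{2(1+\mu)}$, which is [12, (37)].

In [12, (28)], the projection inequality is written with $x^{k+1}$ in place of $p$. For $\sigma<1$, that argument should be read with $p$ as the test point; its conclusion is unaffected.

**Remark 4.2.** The identity in the proof of Lemma 3.1 is the inequality $a^2/b\geqslant2a-b$ $(b>0)$ with its remainder kept. That inequality underlies [12, Lemma 3.1], which follows [2]. The relations (8) express the information in that lemma without a test point.

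They also say that $d^k-g^k$ is an $\varepsilon$-normal to $R^n_+$ at $\tilde x^k$, with $\varepsilon=\mu\|e^k\|^2/(1+\mu)$. The link between $\varepsilon$-normals and complementarity gaps is familiar from the hybrid proximal extragradient method of [10]; see [1, (17)]. That method would step along $-d^k$, whereas (5) projects a step along $-g^k$.

The subsequence argument that ends Theorem 4.1 is the standard one for Fejér monotone sequences. Our contribution is to work with the form (8) throughout and to obtain (10) from it by comparing components. We are not aware of an earlier proof along these lines.

## 5. Iterates on the boundary

When $\sigma=1$, an iterate may have zero components. To include this case, we allow $x^0\geqslant0$ and $\tilde x^k\geqslant0$. The $j$th equation of (2) is kept whenever $\tilde x^k_j>0$. When $\tilde x^k_j=0$, it is replaced by

$$x^k_j=0\qquad\text{and}\qquad\beta_kF_j(\tilde x^k)\geqslant\xi^k_j. \tag{11}$$

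Conditions (3)–(5) are unchanged.

**Corollary 5.1.** *Under the assumptions of Theorem 4.1, the extended method converges to a point of $\Omega^*$ for every $\sigma\in(0,1]$.*

**Proof.** If $\tilde x^k_j=0$, then (11) gives $e^k_j=0$ and $g^k_j\geqslant d^k_j$. The equality $(1+\mu)\tilde x^k_j(g^k_j-d^k_j)=\mu(e^k_j)^2$ holds because both sides vanish. So Lemma 3.1 remains valid. The rest of the proof needs only $\tilde x^k\geqslant0$ and $0<\sigma\leqslant1$. □

The computations in [12] use the explicit choice

$$s^k=(1-\mu)x^k-\beta_kF(x^k),\qquad \tilde x^k_j=\tfrac12\Big(s^k_j+\sqrt{(s^k_j)^2+4\mu(x^k_j)^2}\Big),\qquad \xi^k=\beta_k\big(F(\tilde x^k)-F(x^k)\big), \tag{12}$$

with $\beta_k$ selected so that (3) holds. Here $\tilde x^k_j\geqslant 0$ and $(\tilde x^k_j)^2-s^k_j\tilde x^k_j-\mu(x^k_j)^2=0$. If $\tilde x^k_j>0$, division by $\tilde x^k_j$ gives (2). If $\tilde x^k_j=0$, then $x^k_j=0$ and $s^k_j\leqslant0$, so $\beta_kF_j(\tilde x^k)-\xi^k_j=-s^k_j\geqslant0$, which is (11). Corollary 5.1 therefore covers both Algorithm 1 ($\sigma<1$) and Algorithm 2 ($\sigma=1$) of [12, Section 5], provided that $\inf_k\beta_k>0$.

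**Remark 5.1.** The condition $\theta<1$ cannot be relaxed to $\theta=1$. Take $n=1$, $F(x)=x$, $x^0=1$, $\beta_k=1$ and the choice (12). Then $\xi^k=-e^k$, so (3) holds with $\theta=1$ and $\varphi_k=\alpha_k=0$. The iterates stay at $1$, while $\Omega^*=\{0\}$.

## 6. Conclusion

For a solvable NCP with a continuous monotone mapping, and with $\inf_k\beta_k>0$, convergence of the hybrid inexact LQP method follows from the two relations (8). Combined with elementary bounds on the positive part they give descent, and in the limit they become the complementarity conditions. The argument proves the theorem of [12] in full, and applies to all $\mu>0$, $\gamma\in(0,2)$ and relative errors $\theta<1$.
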